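# The Price of Surprise for Populations in Slowly Varying Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelly showed that uncertainty costs a gambler its entropy in logarithmic growth. We obtain the corresponding law for an infinite asexual population whose members have noisy sensors, inherit an arbitrary memory, and may survive their mistakes. The law holds to leading order when environmental changes are unexpected and well separated in time, whether or not they are Markovian. We assume finitely many states, each with a unique fittest phenotype and identified by this phenotype and its signal statistics, and finitely many signals, none of which excludes a state. At the optimum over all strategies, each nat of surprise about a change costs an explicit amount $c\le 1$ of logarithmic growth. For purely individual noise, $c$ solves $c\,D_{1/(1-c)}=s$, where $D_\alpha$ is the Rényi divergence between the new and old signal distributions and $s$ is the selection coefficient; if $s\ge D_\infty$, then $c=1$. For Markov environments changing at a small rate $\varepsilon$, a sensor needs of order $\ln(1/\varepsilon)$ heritable states to contribute at leading order, and its value can then exceed the directed information by an unbounded factor. If the noise is purely individual, the signal distributions are distinct and no phenotype is lethal, unrestricted inheritance from two parents lowers the cost of uncertainty from order $\varepsilon\ln(1/\varepsilon)$ to order $\varepsilon\ln\ln(1/\varepsilon)$.

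## I. Introduction

What a signal is worth to an organism is ultimately a question about growth. The first exact answer came from gambling. Kelly [1] proved that the uncertainty of a horse race reduces the logarithmic growth of a capital by an entropy, and that side information increases it by a mutual information. For more general returns the mutual information is an upper bound [2]. For correlated outcomes whose past is observed, the directed information takes its place [3]. These ideas have been applied to populations that hedge between phenotypes [4,5], where they meet Haldane's cost of natural selection and its reading as information by Kimura [6,7].

Rivoire and Leibler [8] identified three features that separate a population from Kelly's gambler. Its members inherit information, they each perceive their own signal, and they may survive with the wrong phenotype. These authors formulated a model with all three features and analyzed it mostly by admitting one at a time. They found in particular that a sensor with individual noise can be worth more than its mutual information. The optimal strategy and the value of information remained undetermined for the full model, and sexual reproduction was proposed as a harder extension.

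Several parts of the problem have been treated since. A Gaussian version is solvable [9], and optimal switching has been studied for given repertoires of phenotypes [10]. Kobayashi and Sughiyama [11] proved that individual sensing keeps its advantage over common sensing in the presence of inheritance. They expressed the gain of a given strategy through path probabilities, without optimizing it. Communication between individuals has been analyzed in the absence of inheritance [12]. For slow environments, the closest explicit results are of two kinds. Kussell and Leibler [4] treated populations with no sensor or with a reliable one. The theory of change detection and filtering [13–15] treats a noisy sensor held by a single observer who does not reproduce. To our knowledge, the optimal growth rate has not been determined for general sensors, multiplication rates and memories, even in slow environments.

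We determine it here to leading order, under three regularity assumptions, when changes are unexpected and well separated. The cost of uncertainty is the entropy of the environment with each kind of change weighted by a price between 0 and 1. The lower bound rests on a Kraft inequality obeyed by every asexual system of inheritance, and an explicit strategy matches it. For individual noise, the price involves a Rényi divergence. Such divergences govern the unlikely successes of statistical tests [16,17], a subject from which we borrow the use of Hölder's inequality. They also arise in gambling when a non-logarithmic utility is chosen [18]. In the present problem no utility is chosen, and the order of the divergence is set by the strength of selection.

The model is defined in Sec. II and the price in Sec. III. The main theorem is stated in Sec. IV. Section V describes the strategy and the memory that it needs, and Sec. VI treats several parents. The proofs are given in the appendices.

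## II. Model

The environment is an arbitrary random sequence $X_0,X_1,\dots$ in a finite set $\mathcal X$. Given this sequence, a cue $x'_t$ common to the population is drawn independently at each $t\ge1$ from $q_{\rm env}(x'_t|x_t)$. Each individual then perceives its own signal $y_t$, drawn from $q_{\rm in}(y_t|x'_t)$. An individual of phenotype $\sigma$ leaves on average $f(\sigma;x_t)\ge0$ offspring. The sets of cues, signals and phenotypes are finite. Writing $\delta$ for the noiseless channel, we call the noise *common* if $q_{\rm in}=\delta$ and *individual* if $q_{\rm env}=\delta$. The distribution of one signal in state $x$ is
$$q_x(y)=\sum_{x'}q_{\rm in}(y|x')\,q_{\rm env}(x'|x).$$

**Strategies –** A strategy consists of a countable set of heritable types $g$, a phenotype $\sigma(g)$ for each type, an initial probability vector $\mathcal N_0$, and a transition matrix $\pi(g|g',y)$. The population is infinite and obeys
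$$\mathcal N_t(g)=f(\sigma(g);x_t)\sum_{g',y}\pi(g|g',y)\,q_{\rm in}(y|x'_t)\,\mathcal N_{t-1}(g').\tag{1}$$
This is the recursion of [8]. Since many types may share a phenotype, a type can carry any record of ancestral signals and decisions.

**Three regularity assumptions –** We assume throughout:

- (R1) In each state $x$, the maximum of $f(\sigma;x)$ is positive and is reached by a single phenotype $\phi(x)$.
- (R2) No signal excludes a state: $q_x(y)>0$ for all $x,y$.
- (R3) If $x\neq z$ and $\phi(x)=\phi(z)$, then $q_x\ne q_z$.

We normalize $f$ so that $f(\phi(x);x)=1$. A perfectly informed population then keeps a constant size. With $|\mathcal N_T|=\sum_g\mathcal N_T(g)$, the cost of uncertainty is measured by
$$L_T(\pi)=-\mathbb E\ln|\mathcal N_T|,\qquad \Delta(\pi)=\limsup_{T\to\infty}\frac{L_T(\pi)}T,\qquad \hat\Delta=\inf_\pi\Delta(\pi).$$

**Two basic questions –** The questions of [8] now read:

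- (Q1) Which strategy minimizes the cost?
- (Q2) What is the minimal cost, and by how much do the signals lower it?

## III. Sensing and selection

Consider a change from $x$ to $z\ne x$ that had a small probability $e^{-S}$. The selection coefficient against the old phenotype is
$$s=s(x,z)=-\ln f(\phi(x);z)\in[0,\infty].$$

An informal argument suggests what the change should cost. If individuals abandoned $\phi(x)$ in state $x$ with a probability much above $e^{-S}$, false alarms would dominate the loss. They can avoid this by switching at random with probability $e^{-S}$, in which case the change costs $S$. They can also wait for a run of signals that has probability $e^{-S}$ in state $x$. This run need not be typical of state $z$, because a few lucky lines of descent suffice to found the next population.

**The price of surprise –** Suppose that along such a line the signals follow a channel $V(y|x')$ in place of $q_{\rm in}$. Let $v(y)=\sum_{x'}V(y|x')q_{\rm env}(x'|z)$ and
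$$d(V)=\sum_{x'}q_{\rm env}(x'|z)\,D\big(V(\cdot|x')\,\|\,q_{\rm in}(\cdot|x')\big),\qquad G(V)=D(v\|q_x),$$
where $D$ is the relative entropy. Per generation, the line gathers evidence $G(V)$ and loses $s+d(V)$. We therefore define
$$\Phi(c)=\max_V\,[\,c\,G(V)-d(V)\,],\qquad c(x,z)=\max\{c\in[0,1]:\Phi(c)\le s\}.\tag{2}$$
We call $c(x,z)$ the *price* of the change.

The function $\Phi$ is continuous and nondecreasing, with $\Phi(0)=0$. If $s>0$, the price is therefore positive. If $s=0$, then $q_z\neq q_x$ by (R1) and (R3), and the choice $V=q_{\rm in}$ shows that the price is zero. Whenever $c(x,z)<1$, we can fix a channel $V_{xz}$ such that
$$G(V_{xz})>0,\qquad s+d(V_{xz})=c(x,z)\,G(V_{xz}).\tag{3}$$
It is a maximizer in Eq. (2) if $s>0$, and $q_{\rm in}$ if $s=0$. We write $v_{xz}$ for its output distribution, and set $v_{xz}=q_x$ when $c(x,z)=1$.

**No sensor, or lethal mistakes –** If $q_z=q_x$, then $G\le d$ by convexity, so that $c=1$. We also have $c=1$ if $s=\infty$, as in a horse race.

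**Common noise –** Only $V=q_{\rm in}$ has finite $d(V)$, and
$$c=\min\{1,\ s/D(q_z\|q_x)\}.\tag{4}$$

**Individual noise –** Put $\alpha=1/(1-c)$. The maximum of $cD(v\|q_x)-D(v\|q_z)$ is reached at $v\propto q_z^\alpha q_x^{1-\alpha}$. It equals $cD_\alpha(q_z\|q_x)$, where
$$D_\alpha(q_z\|q_x)=\frac1{\alpha-1}\ln\sum_yq_z(y)^\alpha q_x(y)^{1-\alpha},\qquad D_\infty(q_z\|q_x)=\max_y\ln\frac{q_z(y)}{q_x(y)}.$$
Hence $c=1$ if $s\ge D_\infty(q_z\|q_x)$, and otherwise $c$ is the unique solution of
$$c\;D_{1/(1-c)}(q_z\|q_x)=s.\tag{5}$$

A common signal thus lowers the price only if its *mean* log-likelihood ratio exceeds $s$. An individual signal lowers it as soon as its *largest* log-likelihood ratio does. For a binary symmetric channel with error $1/4$, these thresholds are $\frac12\ln3$ and $\ln 3$. At $s=\frac12\ln\frac73$, this channel gives $c\approx0.77$ with common noise and $c=1/2$ with individual noise.

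## IV. Cost of uncertainty and value of information

Fix a horizon $T$. A *change* is a time $1\le t\le T$ with $X_t\ne X_{t-1}$. Its *surprise* is
$$S_t=-\ln\mathbb P(X_t\,|\,X_0,\dots,X_{t-1}).$$
Its *window* is $\{t,\dots,t+n_t-1\}$, with $n_t=\lceil\kappa(1+S_t)\rceil$. Here $\kappa$ is the largest of $1$, the numbers $1/s(x,z)$ with $s(x,z)>0$, and the numbers $2/G(V_{xz})$ with $c(x,z)<1$. A change is *isolated* if it lies outside the window of the preceding change, and its own window ends by time $T$ and contains no other change. With sums running over changes, let
$$C_T=\mathbb E\sum_{t\ \rm isolated}c(X_{t-1},X_t)\,S_t,\qquad U_T=\mathbb E\sum_{t\ \rm not\ isolated}S_t,\qquad R_T=1+\mathbb E\sum_{t}\sqrt{1+S_t}.$$

**Theorem 1.** *Under (R1)–(R3), there is a constant $K$, depending only on $f$, $q_{\rm env}$ and $q_{\rm in}$, such that for every environmental process and every $T$:*

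*(a) every strategy satisfies $L_T(\pi)\ge C_T-KR_T$;*

*(b) the strategy $\hat\pi$ of Sec. V, which does not depend on $T$, satisfies $L_T(\hat\pi)\le C_T+U_T+KR_T$.*

**A weighted entropy –** Let $\nu_T$ be the expected number of changes and $H_T=H(X_1,\dots,X_T|X_0)$. Since $-(1-h)\ln(1-h)\le h$, the expected total surprise of the changes lies between $H_T-\nu_T$ and $H_T$. By the Cauchy–Schwarz inequality, $R_T\le1+\sqrt{\nu_T(\nu_T+H_T)}$. Suppose that changes are unexpected, $H_T\gg1+\nu_T$, and well separated, $U_T\ll H_T$. The minimal cost is then $C_T+o(H_T)$. This answers (Q2): the cost is the entropy of the environment, with the share of each change multiplied by its price. The prices do not depend on the law of the environment.

**Slow Markov environments –** By this term we mean a stationary chain with transition probabilities $\varepsilon w(z|x)$ for $z\ne x$, where $w$ is fixed and irreducible and $\varepsilon\to0$. Its stationary law $p_s$ does not depend on $\varepsilon$. Every change has surprise $\ln(1/\varepsilon)+O(1)$, and non-isolated changes occur at rate $O(\varepsilon^2\ln(1/\varepsilon))$. Theorem 1 therefore gives
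$$\hat\Delta=C\,\varepsilon\ln\frac1\varepsilon+O\Big(\varepsilon\sqrt{\ln(1/\varepsilon)}\Big),\qquad C=\sum_{x\ne z}p_s(x)\,w(z|x)\,c(x,z).\tag{6}$$

**Value of information –** Let
$$C_0=\sum_{\phi(x)\ne\phi(z)}p_s(x)\,w(z|x),$$
and suppose that $\phi$ is injective, so that (R3) also holds without a sensor. Equation (6) then gives the blind cost $C_0\,\varepsilon\ln(1/\varepsilon)$ to leading order, as in [4]. The value of the signals is consequently
$$(C_0-C)\,\varepsilon\ln\frac1\varepsilon+O\Big(\varepsilon\sqrt{\ln(1/\varepsilon)}\Big).$$
The rate of directed information is of smaller order:
$$I(X_t;Y_t|X_{t-1})\le\varepsilon\sum_{x\ne z}p_s(x)\,w(z|x)\,D(q_z\|q_x)=O(\varepsilon).$$
The ratio of the two diverges whenever $C<C_0$, which by Eq. (4) can happen even with common noise. The bound by the directed information, stated for the general model in the caption of Table II of [8], therefore does not hold in that generality. It presupposes that the previous state of the environment is known. This is true of an investor, and of the survivors of a horse race, but not of individuals who survive their mistakes.

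## V. Optimal strategy and inherited information

**The strategy $\hat\pi$ –** A type records the ancestral signals, a conjectured history $\hat x_0,\dots,\hat x_t$, and the date $r$ at which this conjecture was last revised. Its phenotype is $\phi(\hat x_t)$. Initially $\hat x_0$ is uniform and $r=0$. Let
$$\omega_j=\frac1{j(j+1)},\qquad h_\theta(z)=\mathbb P(X_\theta=z\,|\,X_0=\hat x_0,\dots,X_{\theta-1}=\hat x_{\theta-1}),$$
with $h_\theta=0$ if the conjectured history is impossible. Note that $\sum_{j\ge1}\omega_j=1$. At time $t$, an individual with $\hat x_{t-1}=x$ computes
$$A_t=\sum_{z\ne x}\Big[h_t(z)+\sum_{r<\theta\le t}\omega_{t-\theta+1}\,h_\theta(z)\prod_{i=\theta}^t\frac{v_{xz}(y_i)}{q_x(y_i)}\Big]\tag{7}$$
and raises an *alarm* with probability $\min(1,A_t)$. After an alarm, it selects each pair $(z,j)$ with $z\ne x$ and $1\le j\le t-r$ with probability $\omega_j/(2|\mathcal X|)$. It then sets $\hat x_{t-j+1}=\dots=\hat x_t=z$ and $r=t$. With the remaining probability, which is at least $1/2$, it ignores the alarm. If no revision occurs, $\hat x_t=x$.

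**Relation to Bayesian inference –** Equation (7) is modeled on Shiryaev's posterior odds of a change [13], but the true likelihood $q_z$ is replaced by $v_{xz}$. For individual noise and $0<c<1$,
$$\frac{v_{xz}(y)}{q_x(y)}=\Big(e^{-s}\,\frac{q_z(y)}{q_x(y)}\Big)^{1/(1-c)}.$$
Each observation is discounted by the selection coefficient and then given more than its Bayesian weight. This answers (Q1) to leading order. We do not claim that the answer is unique.

**The memory required –** The strategy $\hat\pi$ has infinitely many types. The next result gives the order of the number that is needed.

**Theorem 2.** *Assume (R1)–(R3) and a slow Markov environment. The following hold for small $\varepsilon$, with constants independent of $\varepsilon$ and $M$.*

*(a) Every strategy with $M$ types has $\Delta(\pi)\ge C_0\,\varepsilon\ln(1/\varepsilon)-KM\varepsilon$. A strategy that ignores the signals achieves $C_0\,\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$.*

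*(b) For every $C'>C$, some strategy with $O(\ln(1/\varepsilon))$ types has $\Delta(\pi)\le C'\varepsilon\ln(1/\varepsilon)$.*

With a fixed set of types, a sensor satisfying (R2) is thus worthless at leading order. This is akin to the limit found by Hellman and Cover for tests with finite memory [19].

## VI. Sexual reproduction and distributed information

Let each individual now have $k\ge2$ parents, drawn independently from the previous generation, and let its type be an arbitrary random function of their types and of its own signal. The composition $\beta_t$ at birth, the growth factor $W_t$ and the composition $\rho_t$ after selection obey
$$\beta_t(g)=\sum_{g_1,\dots,g_k,y}\pi(g|g_1,\dots,g_k,y)\,q_{\rm in}(y|x'_t)\prod_{i=1}^k\rho_{t-1}(g_i),$$
$$W_t=\sum_gf(\sigma(g);x_t)\beta_t(g),\qquad\rho_t(g)=f(\sigma(g);x_t)\beta_t(g)/W_t.$$
For $k=1$ this is Eq. (1). We set $L_T=-\sum_{t\le T}\mathbb E\ln W_t$ and define $\hat\Delta_k$ as before.

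**Theorem 3.** *Assume (R1)–(R3), a slow Markov environment, $f>0$, and a fixed $k\ge2$. Let $\bar s=\sum_{x\ne z}p_s(x)w(z|x)s(x,z)$.*

*(a) If the noise is individual and the $q_x$ are distinct, then*
$$\hat\Delta_k=\bar s\,\varepsilon\log_k\ln\frac1\varepsilon+O(\varepsilon).$$

*(b) If $q_{\rm env}(x'|x)>0$ for all $x,x'$, and $\bar s>0$, then $\hat\Delta_k$ is of exact order $\varepsilon\ln(1/\varepsilon)$.*

After $j$ generations, a line of descent holds $j$ signals, whereas a pedigree holds of order $k^j$. Individual noise is thereby averaged out, to the point that the quality of the sensor disappears from the leading term. Common noise cannot be removed in this way. Table I collects the results.

| Inheritance | Noise | Cost of a change | Theorem |
|---|---|---|---|
| one parent, $o(S)$ types | any | $S$ | 2 |
| one parent | any | $cS$, with $c$ from Eq. (2) | 1 |
| one parent | common | $\min(1,s/D)\,S$ | 1 |
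| one parent | individual | $cS$, with $cD_{1/(1-c)}=s$ if $s<D_\infty$, else $c=1$ | 1 |
| $k\ge2$ parents | individual | $s\log_kS$ | 3 |

*Table I. Leading contribution of a change with $s>0$ to the optimal cost in a slow Markov environment, where $S=\ln(1/\varepsilon)$, under the assumptions of the theorem cited.*

## VII. Conclusion

In slowly varying environments, Kelly's law extends to asexual populations with inheritance, individual noise and general multiplication rates. The entropy still measures how much must be learned, while the sensor and the strength of selection fix the price of each nat. A second parent can change the order of the cost, which then grows only as the logarithm of the surprise.

Several problems remain open. Our bounds do not match when closely spaced changes carry much of the entropy. We have not treated ties between fittest phenotypes, costs of memory, or finite populations, which may lack the lucky lines behind Eq. (5). For several parents we have allowed arbitrary rules of inheritance. We have not determined what Mendelian rules achieve, nor the constant in Theorem 3(b).

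## Appendix A: Proof of the lower bound

The letter $K$ denotes constants that may change from line to line. Fix $\gamma\in(0,1)$ with $f(\sigma;x)\le\gamma$ whenever $\sigma\ne\phi(x)$, and let $\Gamma=\max_{x,z,y}q_z(y)/q_x(y)$.

Given the states and cues, a *line* is a random sequence with $g_0\sim\mathcal N_0$, $y_t\sim q_{\rm in}(\cdot|x'_t)$ and $g_t\sim\pi(\cdot|g_{t-1},y_t)$. If $\langle\cdot\rangle$ denotes the average over lines, Eq. (1) gives
$$|\mathcal N_T|=\Big\langle\prod_{t=1}^Tf(\sigma(g_t);x_t)\Big\rangle.\tag{A1}$$

For the two lemmas, fix $x\ne z$ with $s>0$, and put $c=c(x,z)>0$ and $\alpha=1/(1-c)\in(1,\infty]$. We replace $s$ by the finite number $\min\{s,1+\Phi(1)\}$. This preserves the only properties of $s$ that we use:
$$f(\phi(x);z)\le e^{-s},\qquad\Phi(c)\le s,\qquad s\ge1/\kappa.$$
We write $p(x')=q_{\rm env}(x'|z)$ and restrict sums weighted by $p$ to its support. Norms are taken with respect to $q_x$.

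**Lemma 1.** *There is a function $m(x')>0$ with $\sum_{x'}p(x')\ln m(x')=0$ such that*
$$\ell(y)=\frac{e^{-s}}{q_x(y)}\sum_{x'}p(x')\,m(x')\,q_{\rm in}(y|x')\qquad\text{satisfies}\qquad\|\ell\|_\alpha\le1.$$

*Proof.* For $\psi(y)\ge0$, let $\bar\psi(x')=\sum_yq_{\rm in}(y|x')\psi(y)$ and $F(\psi)=\sum p\ln\bar\psi$. Let $\psi$ maximize $F$ on the convex compact set $\{\psi\ge0:\|\psi\|_{1/c}\le1\}$. Since $F(\psi)\ge F(1)=0$, we have $\bar\psi>0$.

The channel $V(y|x')=q_{\rm in}(y|x')\psi(y)/\bar\psi(x')$ has $d(V)=\sum v\ln\psi-F(\psi)$. Since $\sum q_x\psi^{1/c}\le1$, Gibbs' inequality gives $\sum v\ln\psi\le c\,G(V)$. Hence $F(\psi)\le\Phi(c)\le s$.

Take $m=e^{F(\psi)}/\bar\psi$, whose logarithm has mean zero. For any $\chi$ in the same convex set, the derivative of $F$ at $\psi$ in the direction $\chi-\psi$ is nonpositive, that is, $\sum p\,\bar\chi/\bar\psi\le1$. Therefore
$$\sum_yq_x(y)\ell(y)\chi(y)=e^{F(\psi)-s}\sum p\,\bar\chi/\bar\psi\le1.$$
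The claim follows because $\alpha$ and $1/c$ are conjugate exponents. ∎

**Lemma 2 (Kraft inequality).** *Fix a strategy and any initial probability vector. Suppose that the state is $x$ at times $1,\dots,\theta-1$ and $z$ from time $\theta$ on. Let $\lambda(\theta,n)=-\mathbb E\ln|\mathcal N_{\theta+n-1}|$, the average being over cues. There are numbers $b_\theta\ge0$ with $\sum_{\theta\ge1}b_\theta\le1$ such that, for all $\theta,n\ge1$,*
$$\lambda(\theta,n)\ge\min\{n/\kappa,\ c\ln(1/b_\theta)\}-K\sqrt n.\tag{A2}$$
*The constant $K$ depends neither on the strategy nor on the initial vector.*

*Proof.* Call a time $t\ge1$ a *deviation* of the line if $\sigma(g_t)\ne\phi(x)$. Let $Q$ be an independent random integer with $\mathbb P(Q=a)=(1-\gamma)\gamma^{a-1}$ for $a\ge1$. Let $\zeta\le\infty$ be the time of the $Q$-th deviation, and include $Q$ in the average $\langle\cdot\rangle$.

Suppose that a line has $a-1$ deviations before $\theta$ and its next one at $\theta+j-1$, with $j\le n$. Its weight in Eq. (A1) is at most $\gamma^{a-1}e^{-s(j-1)}$. Given this line, $\zeta=\theta+j-1$ with probability $(1-\gamma)\gamma^{a-1}$. A line with no deviation in $[\theta,\theta+n-1]$ has weight at most $e^{-sn}$. Thus
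$$|\mathcal N_{\theta+n-1}|\le e^{-sn}+\frac{e^s}{1-\gamma}\sum_{j=1}^ne^{-sj}\langle1_{\zeta=\theta+j-1}\rangle.$$

Let $\Pi_j=\prod_{i=\theta}^{\theta+j-1}m(x'_i)$ and $Z=\max_{j\le n}|\ln\Pi_j|$. As $\ln\Pi_j$ is a centered random walk, Doob's inequality gives $\mathbb EZ\le K\sqrt n$. For $j\le n$ we have $1\le n(n+1)e^Z\omega_j\Pi_j$. We insert this bound, factor out $n(n+1)e^{Z+s}/(1-\gamma)$, and apply Jensen's inequality to what remains:
$$-\lambda(\theta,n)\le K\sqrt n+\ln\Big(e^{-sn}+\sum_{j\ge1}\omega_ja_j\Big),\qquad a_j=\mathbb E\big[e^{-sj}\Pi_j\langle1_{\zeta=\theta+j-1}\rangle\big].$$

Let $\mathbb P_0$ be the law of a line whose signals are all independent with distribution $q_x$. It does not depend on $\theta$. Given the signals and cues, the probability that $\zeta=t$ is a function of $y_1,\dots,y_t$ alone. Summing over the cues, and then using Hölder's inequality and Lemma 1, we get
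$$a_j=\mathbb E_0\Big[1_{\zeta=\theta+j-1}\prod_{i=\theta}^{\theta+j-1}\ell(y_i)\Big]\le\|\ell\|_\alpha^j\;\mathbb P_0(\zeta=\theta+j-1)^c\le\mathbb P_0(\zeta=\theta+j-1)^c.$$
Set $b_\theta=\sum_j\omega_j\mathbb P_0(\zeta=\theta+j-1)$. Then $\sum_\theta b_\theta\le1$, and $\sum_j\omega_ja_j\le b_\theta^c$ by concavity. Equation (A2) follows, since $s\ge1/\kappa$. ∎

**Proof of Theorem 1(a) –** We may assume that $|\mathcal N_T|>0$ almost surely, since otherwise $L_T=\infty$. Let $t_1<t_2<\dots$ be the changes, let $u_i$ be the last time in the window of $t_i$, and let $u_0=0$. The intervals $(u_{i-1},u_i]$ belonging to isolated changes are disjoint and contained in $[1,T]$. Since $|\mathcal N_t|$ is nonincreasing,
$$-\ln|\mathcal N_T|\ge\sum_{i:\ t_i\ \rm isolated}\ln\frac{|\mathcal N_{u_{i-1}}|}{|\mathcal N_{u_i}|},\tag{A3}$$
and every term is nonnegative. This is all that is needed for the changes of price zero.

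Fix $i$. The change $t_i$ can be isolated only if $u_{i-1}$ is defined, $u_{i-1}<T$, and the $i$-th change has not occurred by time $u_{i-1}$. On this event, condition on the states and cues up to the stopping time $u_{i-1}$. This fixes the current state $x$ and the normalized population. For each $z$ with $s(x,z)>0$, it therefore fixes the numbers $b_{\theta,z}$ of Lemma 2.

Let $P_{\theta,z}$ be the conditional probability that the next change occurs at $u_{i-1}+\theta$ and leads to $z$. If $S$ is the surprise of that change, then $P_{\theta,z}\le e^{-S}$. Using $\ln a\le a$,
$$\ln(1/b_{\theta,z})\ge S-b_{\theta,z}/P_{\theta,z}.$$

Now condition also on the whole sequence of states, which leaves the later cues independent. If $t_i$ is isolated, its term in Eq. (A3) has conditional mean $\lambda(\theta,n_{t_i})$. Since $n_{t_i}/\kappa\ge S$, Lemma 2 bounds this mean from below by
$$c(x,z)\,S-b_{\theta,z}/P_{\theta,z}-K\sqrt{1+S}.$$
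The average of $b_{\theta,z}/P_{\theta,z}$ over $(\theta,z)$ is at most $\sum_{\theta,z}b_{\theta,z}\le|\mathcal X|$. The expected number of indices $i$ for which $u_{i-1}$ is defined is $1+\nu_T\le R_T$. Summing over $i$ gives $L_T\ge C_T-KR_T$. ∎

## Appendix B: Proof of the upper bound

We use the variational principle for lines of descent, as in the pathwise approach to population dynamics [11,20]. Given the states and cues, let $P$ be the law of a line, including its alarms. For any law $\tilde P\ll P$, Jensen's inequality applied to Eq. (A1) gives
$$-\ln|\mathcal N_T|\le\tilde{\mathbb E}\Big[\ln\frac{\tilde P}{P}-\sum_{t=1}^T\ln f(\sigma(g_t);x_t)\Big].\tag{B1}$$
The law $\tilde P$ is only a device of the proof and may depend on all the states. The bracket is a sum over the successive random choices of the line and its multiplication rates, and we call its terms costs. From now on, expectations also include the cues.

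**The guided line –** Under $\tilde P$, the line starts with $\hat x_0=X_0$, at cost $\ln|\mathcal X|$. Each change $t$, from $x$ to $z$, opens a *response period*, which ends with the first alarm at or after $t$.

- If the change is isolated and $c(x,z)<1$, the signals of the period are drawn from $V_{xz}(\cdot|x')$. Alarms occur as under $\hat\pi$, except that one is forced if the period reaches its $J$-th step. Here $J=\lceil(1+S_t)/G\rceil\le n_t$ and $G=G(V_{xz})$.
- For any other change, the signal is drawn from $q_{\rm in}$ and an alarm is forced at time $t$.

At the alarm that ends the period, the line selects the true pair $(z,j)$. Times outside response periods are *quiet*. At quiet times, signals and alarms follow their original laws, and every alarm is ignored. Each response period ends before the next change. The conjectured history is therefore correct at quiet times and just before each change.

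**Changes of the second kind –** Here $A_t\ge h_t(z)=e^{-S_t}$. The alarm and the choice of $(z,1)$ cost at most $S_t+\ln(4|\mathcal X|)$, and no growth is lost.

**Changes of the first kind –** At each step of the period, the cue is independent of the past and has law $q_{\rm env}(\cdot|z)$. The signal thus has mean cost $d(V_{xz})$, and the phenotype costs at most $s$. By Eq. (3), these mean costs total at most $JcG\le cS_t+K$. The choice of $(z,j)$ costs at most $\ln(2|\mathcal X|/\omega_J)$.

It remains to bound the cost of forcing. Let $\xi_1,\dots,\xi_J$ be the values of $\ln(v_{xz}/q_x)$ at the successive signals, completed by independent copies if the period ends early. They are independent and identically distributed, with mean $G$ and finite variance. At step $J$, the statistic (7) is at least $\omega_J\exp(-S_t+\sum_i\xi_i)$. As $JG\ge S_t$, forcing costs at most
$$\ln(1/\omega_J)+\Big|\sum_i\xi_i-JG\Big|,$$
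whose mean is at most $K\sqrt J$. The total mean cost of the change is thus at most $cS_t+K\sqrt{1+S_t}$.

**Quiet times –** Ignoring an alarm costs at most $\ln2$. The expected number of such alarms is at most the expected sum of $A_t$ over quiet times. At a quiet time $t$, the condition $r<\theta\le t$ says that $\theta,\dots,t$ are all quiet. This event is determined by the states and by the line before $\theta$. On it, $y_\theta,\dots,y_t$ are independent with law $q_x$, so each product in Eq. (7) has mean one. Moreover,
$$\sum_{z\ne x}h_\theta(z)=\mathbb P(X_\theta\ne X_{\theta-1}\,|\,X_0,\dots,X_{\theta-1}).$$
Summing over $t$ and $\theta$ and averaging over the states, we find at most $(1+\sum_j\omega_j)\nu_T=2\nu_T$ quiet alarms on average.

Adding all the costs in Eq. (B1) proves Theorem 1(b). ∎

## Appendix C: Proof of the memory bounds

**Part (a) –** We show that, with $M$ types, Lemma 2 holds with Eq. (A2) replaced by
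$$\lambda(\theta,n)\ge\min\{n/\kappa,\ \ln(1/b_\theta)\}-KM.\tag{C1}$$
The proof of Theorem 1(a) then applies with price 1 for every change with $s>0$, and with error $KM$ per change. This gives the stated lower bound.

After averaging over cues, the types of a line form a Markov chain. Its matrix is $P_x(g|g')=\sum_y\pi(g|g',y)q_x(y)$ before $\theta$, and $P_z\le\Gamma P_x$ from $\theta$ on. Let $Y_\theta$ be the number of deviations before $\theta$. For the chain started at $g$, let $\tau\ge1$ be the first deviation. As in Lemma 2,
$$\mathbb E|\mathcal N_{\theta+n-1}|\le e^{-sn}+\mathbb E_0\big[\gamma^{Y_\theta}\Psi(g_{\theta-1})\big],\qquad\Psi(g)=\mathbb E_z^g\,e^{-s(\tau-1)}.$$

Decompose a path $g_0,\dots,g_\tau$ as follows. Remove the loop from $g_0$ to its last visit before time $\tau$, take one step, and repeat. What remains is a path of at most $M$ steps that ends at its first deviation. The original path is recovered by attaching one loop, possibly empty, before each step. The loops at a given type have total discounted probability at most $\sum_{i\ge0}e^{-si}$. Comparing the remaining steps with $P_x$, we obtain
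$$\Psi(g)\le\Big(\frac\Gamma{1-e^{-s}}\Big)^M\,\mathbb P_x^g(\tau\le M).$$
Hence $\mathbb E|\mathcal N_{\theta+n-1}|\le e^{-sn}+e^{KM}b_\theta$, where
$$b_\theta=\frac{1-\gamma}M\,\mathbb E_0\big[\gamma^{Y_\theta}\,1_{Y_{\theta+M}>Y_\theta}\big].$$
For each value of $Y_\theta$, the indicator equals one for at most $M$ values of $\theta$. Thus $\sum_\theta b_\theta\le1$, and Jensen's inequality gives Eq. (C1).

For the blind strategy, take the phenotypes as types, start from the uniform distribution, and switch to each other phenotype with probability $\varepsilon$. Keeping only the path $g_t=\phi(X_t)$ in Eq. (A1) bounds the cost by $C_0\,\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$.

**Part (b) –** We use a rounded form of Page's cumulative sum [21]. Put $S=\ln(1/\varepsilon)$ and fix $\eta>0$ smaller than every $G(V_{xz})/8$. A type is a pair $x\ne z$ together with a counter $a\in\eta\mathbb Z\cap[0,S)$. Its phenotype is $\phi(x)$. There are $O(S/\eta)$ types.

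On perceiving $y$, the individual adds $\ln(v_{xz}(y)/q_x(y))$ to its counter, rounds down to the grid, and replaces a negative result by zero. An alarm occurs surely if the counter reaches $S$, and with probability $\varepsilon$ otherwise. Initially and at each alarm, the pair is drawn uniformly and the counter is set to zero.

Guide the line as in Appendix B, with two modifications. At every draw it selects the current state and the next state to be visited, at cost at most $2\ln|\mathcal X|$. For changes of the first kind we take $J=\lceil S/(G-2\eta)\rceil$, which is at most $n_t$ for small $\varepsilon$.

Forcing an alarm costs at most $S$, so a change of the second kind costs $S+O(1)$. For a change of the first kind, forcing has a cost only if the counter has not reached $S$, which implies $\sum_{i\le J}\xi_i<J(G-\eta)$. By Chebyshev's inequality this has probability $O(1/S)$. The mean cost of the change is therefore at most
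$$JcG+O(1)=\frac{G}{G-2\eta}\,cS+O(1).$$

At a quiet time $t$, the counter can reach $S$ only if $\prod_{i=\theta}^tv_{xz}(y_i)/q_x(y_i)\ge1/\varepsilon$ for some $\theta$ after the last response period. Condition on the states and on the end of that period. The products, read backward from $t$, then form a nonnegative martingale of mean one. By the maximal inequality, the event has probability at most $\varepsilon$. Quiet times thus cost $O(\varepsilon)$ per generation. Taking $\eta$ small enough proves the claim. ∎

## Appendix D: Proof of the bounds for several parents

**Upper bounds –** In case (b), ignore all parents but one and use the blind strategy of Appendix C.

In case (a), let a type consist of blocks $B_0,\dots,B_J$, where $B_j$ is a list of $k^j$ signals. The block $B_0$ is the individual's own signal, and $B_j$ is the concatenation of the blocks $B_{j-1}$ of its parents. The phenotype is $\phi(\hat x)$, where $\hat x$ is the maximum likelihood estimate of the state from $B_J$ alone. Start with a single type.

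Given the states, the blocks are independent under every $\beta_t$ and $\rho_t$. Indeed, mating preserves their independence, and selection reweights only $B_J$, which is not transmitted. For $t>J$, the block $B_J$ of a newborn therefore consists of $k^J$ independent samples from $q_{X_{t-J}}$.

Since the $q_x$ are distinct, the probability that $\hat x\ne X_{t-J}$ decays exponentially in $k^J$. It is at most $\varepsilon$ for some $J=\log_k\ln(1/\varepsilon)+O(1)$. Then $W_t\ge(1-\varepsilon)f(\phi(X_{t-J});X_t)$, and
$$-\mathbb E\ln W_t\le J\varepsilon\bar s+O(J^2\varepsilon^2)+O(\varepsilon).$$

**A limit on the speed of response –** Start from any composition $\rho$ and hold the state at $x$, or at $z$, for $j$ generations. Let $\beta_j^x$ and $\beta_j^z$ be the resulting compositions at birth. Let $\mu_j^x$ and $\mu_j^z$ be the fractions of them with a phenotype other than $\phi(x)$, averaged over cues. We claim that, for every strategy and every $\rho$,
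$$\mu_j^z\le\varepsilon^{-1/2}\sum_{i\le j}\mu_i^x\qquad(1\le j\le J),\tag{D1}$$
with $J=\log_k\ln(1/\varepsilon)-O(1)$ in case (a), and $J=\lfloor a\ln(1/\varepsilon)\rfloor$ for some $a>0$ in case (b). Let $f_0>0$ be the minimum of $f$.

In case (a), let $r_j$ be the least number with $\beta^z_j\le e^{r_j}\beta^x_j$. Selection multiplies this ratio by at most $f_0^{-2}$, mating raises it to the power $k$, and the signal contributes a factor $\Gamma$. Thus
$$r_1\le\ln\Gamma,\qquad r_{j+1}\le k\big(r_j+2\ln(1/f_0)\big)+\ln\Gamma.$$
It follows that $r_j\le Kk^j$, which gives Eq. (D1).

In case (b), first run both populations with the same cues. Let $r_j$ now be the $\ell^1$ distance between $\beta^z_j$ and $\beta^x_j$, so that $r_1=0$. Let $\hat\mu^x_j$ and $\hat\mu^z_j$ be the two fractions before averaging. Selection is Lipschitz with constant $2/f_0$, and mating with constant $k$. Selection in either state moves $\beta^x_j$ by at most $2\hat\mu^x_j/f_0$, since the rest of the population shares one phenotype. Hence $r_{j+1}\le K(r_j+\hat\mu_j^x)$, and
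$$\hat\mu^z_j\le\hat\mu_j^x+r_j\le K^j\sum_{i\le j}\hat\mu^x_i.$$
A sequence of $j$ cues is at most $K^j$ times more likely in state $z$ than in state $x$. Averaging over cues gives Eq. (D1).

**Lower bounds –** Let $l_t=-\mathbb E\ln W_t\ge0$. If a fraction $\mu$ of the newborns has a phenotype other than $\phi(x)$, then
$$-\ln W\ge(1-\gamma)\mu\ \text{ in state }x,\qquad-\ln W\ge-\ln(e^{-s}+\mu)\ge s-e^s\mu\ \text{ in state }z.$$
Let $\mu_{u,i}$ be the expectation of $\mu^x_i$ when $x=X_u$ and $\rho=\rho_u$. The state remains constant for $J$ steps with conditional probability at least $1-K\varepsilon J\ge1/2$. The first inequality therefore gives $\mu_{u,i}\le Kl_{u+i}$ for $i\le J$.

For $t>J$, consider the disjoint events on which the last change up to time $t$ occurred at $t-j+1$ and led from $x$ to $z$, for $j\le J$ and $x\ne z$. On these events, the second inequality and Eq. (D1) give
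$$l_t\ge J\varepsilon\bar s\,(1-K\varepsilon J)-K\varepsilon^{1/2}\sum_{1\le i\le j\le J}l_{t-j+i}.$$
Summing over $J<t\le T$,
$$(1+K\varepsilon^{1/2}J^2)\,L_T\ge(T-J)\,J\varepsilon\bar s\,(1-K\varepsilon J).$$
Hence $\hat\Delta_k\ge J\varepsilon\bar s-o(\varepsilon)$, which completes the proof in both cases. ∎
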